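# Variance-Aware Generalized Linear Bandits: Sharp Slope-Ratio Exponents and a Lexicographic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear bandits with unknown noise variances admit regret $\widetilde O(d\rho\sqrt V+d\rho^2)$, where $V$ is the total variance and $\rho=L/\kappa$ is the ratio between the largest and smallest slopes of the link. We determine how far the two powers of $\rho$ can be lowered. Consider one objective, bounded rewards, changing arm sets in dimension $d\ge2$, and the worst known link. For $V\ge1$ and long horizons, the minimax regret is

$$\rho^{\frac d{d+4}}\sqrt V+\big(\rho\sqrt V\big)^{\frac d{d+2}},$$

up to factors polynomial in $d$ and $\log T$. As a result, the coefficient of $\sqrt V$ and the variance-independent term cannot be minimized together, and we find their exact trade-off in exponents of $\rho$. For lexicographic objectives with trade-off parameter $\lambda$, any policy with sublinear regret on the first objective must pay this rate times $1+\lambda+\dots+\lambda^{i-1}$ on objective $i$. Our lexicographic upper bound has the same form with $d+1$ in place of $d$, and matches if one coordinate of each parameter is known. The policies need no knowledge of the variances, but they are not computationally efficient.

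## 1 Introduction

In a generalized linear bandit (GLB), a learner repeatedly picks a feature vector and receives a noisy reward whose mean is an increasing function of a linear score. If the slope of this link lies in $[\kappa,L]$, the classical regret bound is proportional to $\rho=L/\kappa$ (Filippi et al., 2010). For saturating links, $\rho$ can be far larger than the dimension.

Many applications also rank several objectives by priority and have little noise in most rounds. Anonymous (2027) treats both features. Without knowing the variances, their algorithm VA-LGLB has regret

$$\widetilde O\Big(\Lambda_i\,d\,\big(\rho\sqrt{V_T^i}+\rho^2\big)\Big),\qquad \Lambda_i=1+\lambda+\dots+\lambda^{i-1},$$

on objective $i$, provided that the variances increase with $i$. That paper leaves open whether $\Lambda_i$ is necessary, and it proposes improving the dependence on $L$ and $\kappa$. This leads to our question:

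*Which coefficient of $\sqrt V$, and which variance-independent term, can be achieved when the variances are unknown?*

**Table 1:** Regret bounds, omitting factors polynomial in $d$, $m$ and logarithms. The rate $F_k$ is defined in Eq. (1).

| Result | Type | Regret | Multi-obj. |
|---|---|---|---|
| Filippi et al. (2010) | upper | $\rho\sqrt T$ | ✗ |
| Anonymous (2027) | upper | $\Lambda_i(\rho\sqrt V+\rho^2)$ | ✓ |
| He & Gu (2025), linear link | lower | $\sqrt V$ | ✗ |
| Theorem 1 | lower | $\Lambda_iF_d(V)$ | ✓ |
| Theorem 2 | upper | $F_d(V)$ | ✗ |
| Theorem 3 | upper | $\Lambda_iF_{d+1}(V)$ | ✓ |
| Theorem 4 | upper | $\rho^{(d-1)/(d+3)}\sqrt T$ | ✗ |

Our answer is expressed through

$$F_k(V)=\max\Big\{\rho^{\frac k{k+4}}\sqrt{V+1},\ \big(\rho\sqrt{V+1}\big)^{\frac k{k+2}}\Big\}.\tag{1}$$

For bounded rewards and $d\ge2$, we prove the following.

- **A lower bound for every objective.** For a suitable link and long horizons, sublinear regret on the first objective forces regret $\Omega(\Lambda_iF_d(V))$ on objective $i$. Two arms per round with arm-dependent variances suffice.
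- **A matching upper bound for one objective.** A policy that does not know the variances attains $F_d(V)$, up to factors polynomial in $d$ and logarithms.
- **The trade-off between the two terms.** For one objective and fixed $d$, regret $\rho^\alpha\sqrt V+\rho^\beta$ is attainable up to logarithms exactly when $\alpha\ge\frac d{d+4}$, $\beta\ge\frac d{d+2}$ and $d\alpha+2\beta\ge d$. A bound in terms of $\sqrt T$ can have a strictly smaller exponent.
- **A lexicographic upper bound.** One policy attains $\Lambda_iF_{d+1}$ on all objectives. It attains $\Lambda_iF_d$ if the last coordinate of each parameter is known. Without that knowledge, a gap of one dimension remains.

Appendix A discusses earlier work and the origins of our techniques.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_S=\sqrt{x^\top Sx}$. The letters $c$ and $C$ denote positive absolute constants. For a confidence level $\delta\in(0,1)$, let $\ell=C_1md\log(2mT/\delta)$, where $C_1$ is a large absolute constant. The relation $X\lesssim Y$ means $X\le C\ell^CY$. It hides no dependence on $\rho$ or $\lambda$.

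In round $t\in[T]$, the learner sees a finite nonempty set $\mathcal A_t\subset\mathbb R^d$, plays $x_t\in\mathcal A_t$, and observes

$$y_t^i=\mu^i(x_t^\top\theta_*^i)+\epsilon_t^i,\qquad i\in[m].$$

Given the past and $x_t$, the noise $\epsilon^i_t$ has mean zero and variance $(\sigma_t^i)^2$. Arm sets and noise laws may depend on the past. The links are known and the variances are not. Let $V_T^i=\sum_t(\sigma_t^i)^2$.

Let $x_t^*$ be an arm whose vector of means is lexicographically largest in $\mathcal A_t$. The regret on objective $i$ is

$$R^i(T)=\sum_{t=1}^T\big[\mu^i(x_t^{*\top}\theta_*^i)-\mu^i(x_t^\top\theta_*^i)\big].$$

We use the assumptions of Anonymous (2027), with all scale parameters other than $\kappa$ fixed.

**Assumption 1.** Arms and parameters lie in the unit ball, and rewards lie in $[-1,1]$.

**Assumption 2.** Each link $\mu^i:[-1,1]\to[-1,1]$ is continuously differentiable, with $1/\rho\le\dot\mu^i\le1$.

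**Assumption 3.** For a known $\lambda\ge0$ and all $x\in\mathcal A_t$, the mean vector of $x_t^*$ minus that of $x$ belongs to

$$\mathcal K=\Big\{z\in\mathbb R^m:\ z^1\ge0,\ \ -z^i\le\lambda\max_{j<i}z^j\ \text{ for }i\ge2\Big\}.$$

Increasing the coordinates of a point of $\mathcal K$ keeps it in $\mathcal K$. For $m=1$, Assumption 3 always holds, and we drop the superscripts.

## 3 Lower Bound and Algorithms

### 3.1 Lower Bound

Suppose that the learner must rule out $N$ alternatives one at a time. This costs about $\sqrt{NV}+N$. The second term appears because a run of identical rewards does not exclude a rare large one.

Meanwhile, the flat part of the link leaks information about all alternatives at once. If they are separated by a relative margin $h$, this leak limits the regret to about $\rho h\sqrt{V+1}$. We show that the largest relevant $N$ is of order $h^{-d/2}$.

The two costs balance at $N=N_d(V)$, where

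$$N_k(V)=\min\Big\{\rho^{\frac{2k}{k+4}},\ \big(\rho\sqrt{V+1}\big)^{\frac k{k+2}}\Big\}\ge1.$$

The first entry is the minimum when $V+1\ge\rho^{2k/(k+4)}$, and the second is the minimum otherwise. In both cases, $N=N_k(V)$ satisfies

$$F_k(V)=\max\big\{\sqrt{N(V+1)},\,N\big\}=\rho\sqrt{V+1}\;N^{-2/k}.\tag{2}$$

**Theorem 1.** *Let $d\ge2$, $\rho\ge1$, $\lambda\ge0$, $V\ge0$ and $i\in[m]$, and let $T_0=C\Lambda_m\rho^2(V+1)^{3/2}$. There is a link, shared by all objectives, such that for every $T\ge T_0$, every policy satisfies at least one of the following:*

*(a) $\mathrm E R^1(T)\ge T/T_0$ on an instance with $\max_jV_T^j\le\max\{V,1\}$;*

*(b) $\mathrm E R^i(T)\ge c\Lambda_iF_d(V)$ on an instance with $\max_jV_T^j\le V$.*

*In these instances, each round offers two arms, the arm sets are fixed before play, and all objectives share the same noise.*

**Remark 1.** The factor $\Lambda_i$ is therefore necessary for every $\lambda$ and $i$. It cannot be reduced by accepting larger sublinear regret on the first objective.

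**Remark 2.** A learner who is told that there is no noise has regret at most $2d$ on every objective. It plays an arm outside the span of its earlier arms whenever possible, and otherwise knows all the means. In contrast, Theorem 1 with $V=0$ gives regret $c\Lambda_i\rho^{d/(d+2)}$ on a noiseless instance for every policy that avoids (a).

### 3.2 Variance-Aware Algorithm

**Structural Overview.** We first solve a finite problem in which each candidate parameter comes with a known reward law. The minimax theorem then removes this knowledge (Lemma 5). That step proves the existence of a policy but gives no efficient implementation.

Let $\varepsilon=1/\lceil8mT/\delta\rceil$. Let $\mathcal N$ be an $\varepsilon$-net inside the unit ball with $|\mathcal N|\le(3/\varepsilon)^d$. Put $\Theta=\mathcal N^m$, and let $f_\theta(x)$ have coordinates $f^j_\theta(x)=\mu^j(x^\top\theta^j)$.

**Definition 1 (Model).** A model for $\theta\in\Theta$ specifies, after every history, the law of the next nonempty arm set $\mathcal A_t\subseteq\mathcal N$. For each $x\in\mathcal A_t$, it also specifies a reward law on $(\varepsilon\mathbb Z\cap[-2,2])^m$ with mean $f_\theta(x)$.

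Suppose that one model $P_\theta$ is given for each $\theta$. Let $\mathcal L_t(\theta)$ be the product of the conditional probabilities that $P_\theta$ assigns to the rewards seen before round $t$. Set $\mathcal C_1=\Theta$ and

$$\mathcal C_t=\Big\{\theta\in\mathcal C_{t-1}:\ \mathcal L_t(\theta)\ge e^{-\ell}\max_{\theta'\in\mathcal C_{t-1}}\mathcal L_t(\theta')\Big\}.$$

**Algorithm 1** ($m=1$). Start with $\eta=1/2$ and $\tau=1$. In round $t$:

1. Define a distribution on $\mathcal C_t$ by $w_t(\theta)\propto\sqrt{\mathcal L_t(\theta)}\exp\big(\eta\sum_{s=\tau}^{t-1}g_s(\theta)\big)$. Use the uniform distribution if all these values vanish.
2. Let $x_{t,\theta}$ maximize $x^\top\theta$ over $\mathcal A_t$. Choose a distribution $\nu_t$ on $\mathcal C_t$ such that
$$r_t\,\nu_t(\theta)=w_t(\theta)\,g_t(\theta)\quad\text{for all }\theta\in\mathcal C_t.\tag{3}$$
Here $p_t$ is the law of $x_{t,\theta}$ for $\theta\sim\nu_t$, $\;g_t(\theta)=f_\theta(x_{t,\theta})-\mathrm E_{p_t}f_\theta$, and $r_t=\mathrm E_{w_t}g_t$.
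3. Play $x_t\sim p_t$.
4. If $\eta\sum_{s=\tau}^tr_s\ge\ell$, halve $\eta$ and set $\tau=t+1$.

Eq. (3) has a solution by Brouwer's theorem, applied to $\nu\mapsto(\nu+w_tg)/(1+r)$ with $g$ and $r$ computed from $\nu$. It directs exploration toward the parameters under which the learner is currently losing reward.

**Theorem 2.** *Let $m=1$ and $d\ge2$. For every link, $T$ and $\delta$, there is a policy such that on every instance, with probability at least $1-\delta$,*

$$R(T)\lesssim F_d(V_T).$$

Theorems 1 and 2 determine the minimax regret for the worst link whenever $V\ge1$ and $T\ge T_0F_d(V)$. They also determine all bounds of the usual two-term form.

Fix $d\ge2$ and $m=1$. Call $(\alpha,\beta)$ *attainable* if there is a constant $K$ with the following property. For every $\rho$, link and $T$, some policy satisfies

$$\mathrm ER(T)\le K(1+\log T)^K\big(\rho^\alpha\sqrt V+\rho^\beta\big)$$

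for all $V\ge0$ and all instances with $V_T\le V$.

**Corollary 1.** *The pair $(\alpha,\beta)$ is attainable if and only if*

$$\alpha\ge\frac d{d+4},\qquad\beta\ge\frac d{d+2},\qquad d\alpha+2\beta\ge d.$$

**Remark 3.** The optimal pairs form the segment from $(\frac d{d+4},\frac{2d}{d+4})$ to $(\frac d{d+2},\frac d{d+2})$. For $d=2$, its endpoints are $(\frac13,\frac23)$ and $(\frac12,\frac12)$. The pair $(1,2)$ of VA-LGLB is the limit of the first endpoint as $d\to\infty$. Since $\lesssim$ hides a polynomial in $d$, our upper bounds improve on VA-LGLB when $\rho$ is large compared with the hidden factors.

### 3.3 Lexicographic and Worst-Case Variants

Let $\mathcal A_t^\theta$ be the set of $x\in\mathcal A_t$ such that $f_\theta(x)-f_\theta(z)+4\varepsilon\mathbf 1\in\mathcal K$ for all $z\in\mathcal A_t$.

**Algorithm 2.** In round $t$, let $\mathcal P_t=\bigcup_{\theta\in\mathcal C_t}\mathcal A_t^\theta$. Draw $j$ uniformly from $[m]$, and play an arm of $\mathcal P_t$ that maximizes

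$$b_t^j(x)=\max_{\theta,\theta'\in\mathcal C_t}\big|f^j_\theta(x)-f^j_{\theta'}(x)\big|.$$

If $\mathcal P_t$ is empty, play any arm.

**Theorem 3.** *Let $d\ge2$. For all links, $\lambda$, $T$ and $\delta$, there is a policy such that on every instance, with probability at least $1-\delta$,*

$$R^i(T)\lesssim\Lambda_iF_{d+1}\Big(\max_{j\le i}V_T^j\Big)\quad\text{for all }i\in[m].$$

*If the last coordinate of every $\theta_*^j$ is known, $F_{d+1}$ can be replaced by $F_d$.*

A known coordinate corresponds to a regression model with offsets. The instances of Theorem 1 share their last coordinates, so that lower bound also holds in this setting.

**Theorem 4.** *Let $m=1$ and $d\ge2$. For every link, $T$ and $\delta$, some policy satisfies $R(T)\lesssim\rho^{\frac{d-1}{d+3}}\sqrt T$ with probability at least $1-\delta$ on every instance.*

**Remark 4.** We have $\frac{d-1}{d+3}<\frac d{d+4}$. By Corollary 1, $T$ cannot be replaced by $V_T$ in Theorem 4, even after adding an arbitrary power of $\rho$.

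## 4 Conclusion and Future Work

We identified the powers of $L/\kappa$ in the variance-aware regret of a single objective, in every dimension $d\ge2$. We also showed that the lexicographic factor $\Lambda_i$ is necessary. Three problems remain open: closing the gap between $F_d$ and $F_{d+1}$ for several objectives without offsets, finding the sharp polynomial factor in $d$, and attaining these exponents efficiently.

## A Related Work

**Generalized Linear Bandits.** The analyses of Filippi et al. (2010) and Russo & Van Roy (2013) give regret linear in $\rho$. For self-concordant exponential families, $\rho$ can be removed from the leading term (Abeille et al., 2021; Kim et al., 2026). Those models restrict the link and tie the noise to it. Dong et al. (2019) and Bakhtiari et al. (2026) prove lower bounds driven by the nonlinearity of the link. We know of no earlier work that determines the exponents of $\rho$ in variance-aware regret.

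**Variance-aware Bandits.** For linear links, Zhao et al. (2023) obtain $\widetilde O(d\sqrt V+d)$, and He & Gu (2025) match the leading term. For general classes with action-dependent variance, Jia et al. (2024) prove a lower bound of order $\sqrt{d_{\rm elu}V}+d_{\rm elu}$ and an upper bound of order $d_{\rm elu}(\sqrt V+1)$, where $d_{\rm elu}$ is the eluder dimension. We borrow their device of pairing a default arm with a sequence of risky arms. Wang et al. (2024) derive variance bounds from likelihood confidence sets when a class of reward laws is known. Lemma 6 and Eq. (4) follow that approach.

**Multi-objective Bandits.** Lexicographic regret was studied by Hüyük & Tekin (2021). The trade-off assumption comes from Xue et al. (2024), and factors of the type $\Lambda_i$ recur in later upper bounds (Xue et al., 2026).

**Techniques.** Our use of minimax duality follows Bubeck et al. (2015). The weights in Algorithm 1 are a variant of feel-good weights (Zhang, 2022). Lemma 7 uses inverse-uncertainty weighting, as in He et al. (2022).

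Lemma 3(c) is the classical argument of Dudley (1974) and Bronshteyn & Ivanov (1975). Lemma 3(a) is its sequential version, related to the volume potential of Liu et al. (2021). These two conditions parallel the star number and the eluder dimension (Li et al., 2022). The intermediate case (b) produces our exponent.

## B Proof of Theorem 1

**Lemma 1.** *Let $N\ge1$ be an integer and $h=N^{-2/d}/8$. There are $a_1,\dots,a_N\in\mathbb R^{d-1}$ with norms in $[7/8,1]$ such that $0\le a_s^\top a_j\le(1-h)\|a_j\|^2$ for $s<j$.*

*Proof.* Take a maximal $\sqrt{2h}$-separated set of unit vectors in the nonnegative orthant of $\mathbb R^{d-1}$. Their pairwise inner products lie in $[0,1-h]$. After deleting one coordinate, the balls of radius $\sqrt{2h}$ around them cover the nonnegative orthant of the unit ball of $\mathbb R^{d-2}$. By volume, there are at least $(8h)^{-(d-2)/2}$ such vectors.

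Multiply each by $(1-h)^n$ for every integer $0\le n<1/(8h)$. This gives at least $(8h)^{-d/2}=N$ vectors. Keep $N$ of them, in order of nondecreasing norm. □

**Lemma 2.** *There are $q_1,\dots,q_m\in[-\Lambda_m,\Lambda_m]$ with $q_1=1/2$ and $q_i\ge\Lambda_i/2$ such that, for $k\ge2$,*

$$-q_k\le\lambda\max_{l<k}q_l,\qquad q_k-1\le\lambda\max_{l<k}(1-q_l).$$

*Proof.* Let $b_1=1/2$ and $b_k=1+\lambda b_{k-1}$, so that $\Lambda_k/2\le b_k\le\Lambda_k$. For $k\le i$, set $q_k=b_k$ if $i-k$ is even and $q_k=1-b_k$ otherwise. For $k>i$, set $q_k=1/2$.

Both maxima are positive, which settles $k>i$. For $2\le k\le i$, one left-hand side is negative. The other equals $\lambda b_{k-1}$, which is the term $l=k-1$ on its right. □

**Proof of Theorem 1.** Let $N=\lfloor N_d(V)\rfloor$ if $\rho\ge2^{15}$, and $N=1$ otherwise. Take $h$ and $a_s$ from Lemma 1. In the first case $N^{2/d}\le\rho^{2/3}$, so $\rho h\ge4$. With $c_1=2^{-16}$, put

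$$r=c_1\sqrt{N(V+N)},\quad\Delta=\frac{c_1h}{\Lambda_m(V+1)},\quad Z=\frac{4\Delta}h,\quad M=\frac r\Delta,\quad n=\frac{2M}N,\quad p=\frac V{2M}.$$

Eq. (2) gives

$$cF_d(V)\le r\le12c_1\rho h\sqrt{V+1}.$$

Also $Z\le4c_1$ and $p\le1/16$.

*The link.* Let $\mu$ be odd, with derivative $1/\rho$ on $[0,(1-h)Z]$ and derivative $1$ on $[(1-h/2)Z,1]$. Interpolate the derivative linearly in between. Then $2\Delta\le\mu(Z)\le32\Delta$.

*The instances.* The safe arm is the last basis vector, and it is noiseless. The risky arms are $(a_s,0)$. For $j\in\{0,\dots,N\}$, instance $j$ has parameters

$$\theta_*^k=\big(u_j,\ \mu^{-1}(\Delta(1+q_k))\big),\qquad u_0=0,\quad u_j=Za_j/\|a_j\|^2\ \ (j\ge1).$$

Their norms are at most $8Z/7+Z+2\Lambda_m\Delta\le1$.

Split the horizon into $N$ blocks, each of length at least $\lfloor T/N\rfloor$. Block $s$ offers the safe arm and risky arm $s$, except that instance $j\ge1$ keeps offering risky arm $j$ after block $j$.

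A risky arm has the same mean $\xi$ in all objectives. In instance $0$, $\xi=0$. In instance $j\ge1$, the arms $s<j$ have $0\le\xi\le Z/\rho\le\Delta$, while arm $j$ has $\xi=\mu(Z)\ge2\Delta$.

When $\xi\le\Delta$, the safe arm is optimal, and the first inequality of Lemma 2 gives Assumption 3. When $\xi\ge2\Delta$, the risky arm is optimal, and the second inequality gives Assumption 3.

*The noise.* A noisy pull with mean $\xi$ returns one value in all objectives. It is $1$ with probability $p/2+\xi$, $-1$ with probability $p/2$, and $0$ otherwise. The first $\lfloor M\rfloor$ risky pulls are noisy, except that in instance $j\ge1$ at most the first $\lfloor n\rfloor$ pulls of arm $j$ are. All other pulls are noiseless.

We have

$$\frac{MZ}\rho\le48c_1\sqrt{V+1},\qquad n\mu(Z)\le64c_1\sqrt{V/N+1}.$$

A noisy pull has variance at most $p+\xi$. The total variance is thus at most $V/2$ in instance $0$. In the other instances, it is at most $V/2+112c_1\sqrt{V+1}\le\max\{V,1\}$.

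*Case 1.* Suppose that in instance $0$, the policy makes more than $M$ risky pulls with probability at least $1/2$. Each costs at least $\Lambda_i\Delta/2$ on objective $i$, and safe pulls cost nothing. Hence $\mathrm ER^i(T)\ge\Lambda_ir/4$, which gives (b).

*Case 2.* Otherwise, let $E_j$ be the event that, by the end of block $j$, there are at most $M$ risky pulls and at most $n$ pulls of arm $j$. When there are at most $M$ risky pulls in total, at least half of these events occur. So some $E_j$ has probability at least $1/4$ in instance $0$.

Compare instances $0$ and $j$. Stop at the end of block $j$, or just before the reward of the first pull that violates $E_j$. Every risky reward observed until then is noisy in both instances. Its Kullback–Leibler divergence is bounded by the $\chi^2$-divergence,

$$\frac{\xi^2}{p/2+\xi}+\frac{\xi^2}{1-p-\xi}\le\frac{4\xi^2}{p+\xi},$$

with value zero when $\xi=0$. The right-hand side increases with $\xi$. Writing $\psi(v,y)=y^2/(v+y)$, the total divergence is at most

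$$4\psi(V/2,\,MZ/\rho)+4\psi(V/N,\,n\mu(Z)).$$

If $y\le\gamma\sqrt{v+1}$ with $\gamma\le1$, then $\psi(v,y)\le2\gamma$; consider $v\ge1$ and $v<1$ separately. Both terms satisfy this with $\gamma=68c_1$, so the divergence is below $1/32$. By Pinsker's inequality, $E_j$ has probability at least $1/8$ in instance $j$.

In that instance, each safe pull in block $j$ costs at least $\Delta/2$ on the first objective, whose regret is never negative. Therefore

$$\mathrm ER^1(T)\ge\frac\Delta{16}\Big(\frac TN-1-n\Big).$$

Finally, $\Delta(1+n)\le\sqrt{V+1}$ and $N^{1+2/d}\le\rho^2$. Taking $C=256/c_1$ in $T_0$ gives $\Delta T/N\ge32\sqrt{V+1}\,T/T_0$, and (a) follows. □

## C Lemmas for the Upper Bounds

We use a standard consequence of Freedman's (1975) inequality. Let $X_t\in[0,9]$ be adapted, with conditional means $\bar X_t$. Then each of

$$\sum_tX_t\le2\sum_t\bar X_t+C\ell,\qquad\sum_t\bar X_t\le2\sum_tX_t+C\ell$$

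holds with probability at least $1-e^{-\ell}$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$, let $n_1,\dots,n_J$ be unit vectors, and let $u_1,\dots,u_J$ lie in the unit ball of $\mathbb R^d$. Suppose that*

$$n_s^\top(u_s-u_l)\ge C_0N^{-2/k}\quad\text{for all }s<l.$$

*Then $J\le N$ in each of these cases:*

*(a) $k=d+1$;*

*(b) $k=d\ge2$, and there are nonzero vectors $v_s$ with $n_s^\top v_s\ge0$ and $n_s^\top v_l\le0$ for $s<l$;*

*(c) $k=d-1\ge1$, and the displayed inequality holds for all $s\ne l$.*

*Proof.* Assume $J\ge2$, and put $h=C_0N^{-2/k}/2$. Then $h\le1$. It suffices to show $J\le(C/h)^{k/2}$ and to take $C_0=2C$. Let $\omega_d$ be the volume of the unit ball. Recall that $\omega_d\le2\omega_{d-1}$ and $\omega_d\le\pi\omega_{d-2}$.

Consider the cylinder

$$\mathcal Z_s=\{u_s+\alpha n_s+e:\ \alpha\in[1,2],\ e\perp n_s,\ \|e\|^2\le h\}.$$

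It has volume $\omega_{d-1}h^{(d-1)/2}$ and lies in the ball of radius $4$. Each $z\in\mathcal Z_s$ has $\|z-u_s\|^2\le\alpha^2+h$. Any $u$ with $n_s^\top(u_s-u)\ge h$ has $\|z-u\|^2\ge(\alpha+h)^2\ge\alpha^2+2h$.

In case (c), $u_s$ is thus the unique nearest point to $z$ among $u_1,\dots,u_J$. The cylinders are disjoint, and comparing volumes proves the claim.

In case (a), let $\phi_s(z)=\min_{l\ge s}\|z-u_l\|^2$. On the ball of radius $4$, these functions lie in $[0,36]$ and are nondecreasing in $s$. Moreover, $\phi_{s+1}-\phi_s\ge h$ on $\mathcal Z_s$. Integration gives

$$(J-1)\,\omega_{d-1}h^{(d+1)/2}\le36\cdot4^d\omega_d.$$

In case (b), normalize $\|v_s\|=1$. Let $\phi_s$ now be the squared distance to the union of the segments $[u_l,u_l+v_l]$ with $l\ge s$. Write $v_s=\gamma n_s+\sqrt{1-\gamma^2}\,n'$, where $\gamma\in[0,1]$ and $n'$ is a unit vector orthogonal to $n_s$. Consider the points

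$$z=u_s+\alpha n_s+\beta n'+e,\qquad\alpha\in[1,2],\quad\beta\in[0,1],\quad e\perp n_s,n',\quad\|e\|^2\le h.$$

They fill a set of volume $\omega_{d-2}h^{(d-2)/2}$ in the ball of radius $4$. Since $\alpha\gamma+\beta\sqrt{1-\gamma^2}\ge\beta$,

$$\phi_s(z)\le\|z-u_s-\beta v_s\|^2=\alpha^2+2\beta^2-2\beta\big(\alpha\gamma+\beta\sqrt{1-\gamma^2}\big)+\|e\|^2\le\alpha^2+h.$$

Every point $u$ of a later segment has $n_s^\top(u_s-u)\ge h$, so $\phi_{s+1}(z)\ge\alpha^2+2h$. Integration now gives $(J-1)\,\omega_{d-2}h^{d/2}\le36\cdot4^d\omega_d$. □

**Lemma 4 (Motzkin & Straus, 1965).** *Let "conflict" be a reflexive symmetric relation on a finite set. Suppose that every subset whose distinct elements do not conflict has size at most $N$. Then two independent draws from any distribution conflict with probability at least $1/N$.*

In the finite problem, define

$$\mathrm{loss}_t^i(\theta)=\max_{z\in\mathcal A_t^\theta}f^i_\theta(z)-f^i_\theta(x_t),\qquad Q^j(\theta)=\sum_t\big(y_t^j-f^j_\theta(x_t)\big)^2.$$

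The loss is zero when $\mathcal A_t^\theta$ is empty. For $m=1$, it is the usual instantaneous regret.

**Lemma 5.** *Let $\Psi^1,\dots,\Psi^m$ be nondecreasing functions on $\mathbb R_+^m$. Suppose that for every family $(P_\theta)_{\theta\in\Theta}$, some policy ensures, under each $P_\theta$ and with probability at least $1-\delta/2$, that*

$$\sum_t\mathrm{loss}_t^i(\theta)\le\Psi^i(Q(\theta))\quad\text{for all }i.$$

*Then one policy for the original problem ensures, on every instance and with probability at least $1-\delta$, that*

$$R^i(T)\le1+\Psi^i\big((4V_T^j+C\ell)_{j\in[m]}\big)\quad\text{for all }i.$$

*Proof.* Consider the game in which nature picks $\theta$ and a model for it, and the payoff is the probability that the first display fails. There are finitely many deterministic policies. By the minimax theorem, the value is the supremum of the Bayes risk over finitely supported priors.

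A mixture of models for the same $\theta$ is again a model for $\theta$, because its conditional reward laws are mixtures of laws with mean $f_\theta(x)$. Every prior therefore reduces to one family $(P_\theta)$, and the value is at most $\delta/2$. Fix an optimal randomized policy.

On a real instance, round the arms to $\mathcal N$, run this policy, and play a preimage of its choice. Round each reward randomly, without bias, to a neighboring point of $\varepsilon\mathbb Z$. Let $\theta$ be the rounding of $\theta_*$. Real and rounded means differ by at most $2\varepsilon$.

For the analysis only, replace each reward coordinate by $2$ or $-2$ with probability at most $2\varepsilon$, so that its conditional mean is exactly $f^j_\theta$ at the rounded arm. The modified process is a model for $\theta$. It can be coupled to agree with the real process except with probability $2\varepsilon mT\le\delta/4$.

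By Assumption 3, the rounding of $x_t^*$ belongs to $\mathcal A_t^\theta$. Hence the real regret exceeds the total loss by at most $4\varepsilon T\le1$. Finally, Freedman's inequality gives

$$Q^j(\theta)\le2\sum_t(\epsilon_t^j)^2+18\varepsilon^2T\le4V_T^j+C\ell$$

for all $j$, except with probability $\delta/4$. □

From now on, fix a family of models and write $\theta_*\in\Theta$ for the true parameter. Let $p_t$ be the conditional law of $x_t$. Let

$$H_t(\theta,x)=1-\sum_y\sqrt{P(y)P'(y)},$$

where $P$ and $P'$ are the current reward laws of $x$ under $\theta_*$ and $\theta$.

Fix an objective and drop its superscript. Write $f=f_{\theta_*}$ and $D_\theta=f_\theta-f$. Let $\sigma_t^2(x)$ be the variance under $P$, and put $U=\sum_t\mathrm E_{p_t}\sigma_t^2$.

Sum the identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ against $y-f(x)$. The Cauchy–Schwarz inequality gives $|D_\theta(x)|\le2\sigma_t(x)\sqrt{2H_t}+6H_t$. Consequently,

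$$|D_\theta(x)|\le a\sigma_t^2(x)+\frac8aH_t(\theta,x)\qquad\text{for all }a\in(0,1].\tag{4}$$

**Lemma 6.** *For any policy, the following hold with probability at least $1-\delta/4$. For all $t\le T+1$, we have $\theta_*\in\mathcal C_t$ and*

$$\sum_{s<t}\mathrm E_{x\sim p_s}H_s(\theta,x)\le2\ell\quad\text{for all }\theta\in\mathcal C_t.$$

*In addition, $U\le2Q(\theta_*)+C\ell$ for every objective.*

*Proof.* For each $\theta$, both

$$\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_*)}}\exp\Big(\sum_{s<t}\mathrm E_{p_s}H_s(\theta,\cdot)\Big)$$

are nonnegative supermartingales starting at one. By Ville's inequality, all of them stay below $e^\ell$ except with probability $2|\Theta|e^{-\ell}$.

The first bound keeps $\theta_*$ in $\mathcal C_t$. Every $\theta\in\mathcal C_t$ then has likelihood ratio at least $e^{-\ell}$, so the second bound controls the sum. The last claim is Freedman's inequality. □

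Lemmas 7, 8 and 10 are deterministic statements on this event. Their auxiliary parameters may therefore depend on the whole trajectory.

Define $W=11\ell\rho\sqrt{U+1}$, $S_1=I$, and

$$S_{t+1}=S_t+\mathrm E_{x\sim p_t}\frac{xx^\top}{\|x\|_{S_t^{-1}}},$$

where $x=0$ contributes zero.

**Lemma 7.** *We have $S_t\preceq t^2I$ and $\sum_t\mathrm E_{p_t}\|x\|_{S_t^{-1}}\le\ell$. Every $\theta\in\mathcal C_t$ satisfies $\|\theta-\theta_*\|_{S_t}\le W$.*

*Proof.* By Cauchy–Schwarz, $\|u\|^2_{S_{t+1}}\le\|u\|^2_{S_t}+\|u\|_{S_t}\mathrm E_{p_t}|x^\top u|$. Hence

$$\|u\|_{S_t}\le\|u\|+\frac12\sum_{s<t}\mathrm E_{p_s}|x^\top u|,$$

which gives the first claim. For the last claim, use $|x^\top(\theta-\theta_*)|\le\rho|D_\theta(x)|$, Eq. (4) with $a=(U+1)^{-1/2}$, and Lemma 6.

Let $z_t=\mathrm E_{p_t}\|x\|_{S_t^{-1}}\le1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\det S_{t+1}\ge(1+z_t)\det S_t$. Thus $\sum_tz_t\le4d\log(T+1)\le\ell$. □

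For $k\in\{d,d+1\}$, set

$$N=N_k(U),\quad a=\frac N{F_k(U)}\le1,\quad h=C_0N^{-2/k},\quad c_t(x)=a\sigma_t^2(x)+hW\|x\|_{S_t^{-1}}.\tag{5}$$

Eq. (2) and Lemma 7 give

$$\sum_t\mathrm E_{p_t}c_t\le aU+hW\ell\lesssim F_k(U).\tag{6}$$

**Lemma 8.** *(a) For any policy,*

$$\sum_t\mathrm E_{x\sim p_t}\max_{\theta\in\mathcal C_t}|D_\theta(x)|\lesssim F_{d+1}(U).$$

*(b) For Algorithm 1, with $x$ and $x'$ drawn independently from $p_t$,*

$$\sum_t\mathrm E|f(x)-f(x')|\lesssim F_d(U).$$

*Proof.* Use Eq. (5) with $k=d+1$ in (a) and $k=d$ in (b). We organize each sum into *items*. An item has a round $t$, two arms $x,x'$, a witness $\theta\in\mathcal C_t$, a size $e\le2$, and a mass.

- In (a), the item $(t,x)$ has mass $p_t(x)$ and $x'=x$. Its witness maximizes $|D_\theta(x)|$, and $e$ is this maximum.
- In (b), the item $(t,\theta,\theta')$ has mass $\nu_t(\theta)\nu_t(\theta')$ and arms $x=x_{t,\theta}$, $x'=x_{t,\theta'}$. Its witness is $\theta$, and $e=(f(x')-f(x))_+$.

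It suffices to bound the sum of size times mass. By Eq. (6), the items with $e\le1/T$ or $e\le16(c_t(x)+c_t(x'))$ contribute $\lesssim F_k(U)$.

Split the remaining items into $O(\ell^2)$ classes, according to a dyadic range $\Delta\le e<2\Delta$ and the value of $\lfloor\log_2\det S_t\rfloor$. Fix a class, and let $S$ be the matrix of its first round. Throughout the class,

$$S\preceq S_t\preceq2S,\qquad c_t(x)+c_t(x')\le\Delta/8.$$

Say that two items conflict if they share a round, or if the witness of the later one has $|D_\theta|\ge\Delta/4$ at an arm of the earlier one. In the second case, Eq. (4) gives $H\ge a\Delta/64$ at that arm. By Lemma 6, the items of earlier rounds that conflict with a given item have total mass at most $256\ell/(a\Delta)$.

Now list a conflict-free set in time order, with witnesses $\theta_s$ and arms $x_s,x_s'$. In (a), put $z_s=\operatorname{sign}(D_{\theta_s}(x_s))\,x_s$. Since the link is increasing and $1$-Lipschitz,

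$$z_s^\top(\theta_s-\theta_l)\ge\Delta/2\quad\text{for }s<l.\tag{7}$$

In (b), put $z_s=x_s-x_s'$. Optimality of $x_s$ under $\theta_s$ gives $z_s^\top\theta_s\ge0$. For $l>s$, we have $f_{\theta_l}(x_s')-f_{\theta_l}(x_s)\ge\Delta/2$, so $z_s^\top\theta_l\le-\Delta/2$. Thus Eq. (7) holds again.

In both cases, $hW\|z_s\|_{S^{-1}}\le\Delta/2$. The vectors

$$u_s=S^{1/2}(\theta_s-\theta_*)/W,\qquad n_s=S^{-1/2}z_s/\|z_s\|_{S^{-1}}$$

therefore satisfy the margin condition of Lemma 3. In (b), the vectors $v_s=S^{1/2}\theta_s$ satisfy the sign conditions, and they are nonzero for $s\ge2$. A conflict-free set thus has at most $N+1$ items.

Each round has mass at most one. By Lemma 4, the class has mass at most $(N+1)(1+512\ell/(a\Delta))$. Its contribution is $\lesssim N/a=F_k(U)$. □

## D Proof of Theorem 2

Let $I_t=\mathrm E_{\theta\sim w_t}\mathrm E_{x\sim p_t}H_t(\theta,x)$.

**Lemma 9.** *Run Algorithm 1 with any rule for choosing $\nu_t$. With probability at least $1-\delta/2$, the event of Lemma 6 holds and*

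$$\sum_tI_t\le7\ell^2,\qquad\sum_t\mathrm{loss}_t(\theta_*)\le C\sum_tr_t+C\ell.$$

*Proof.* An epoch is a period with constant $\eta$. There are at most $\log_2(4T)\le\ell$ epochs, because $r_t\le2$. Within an epoch, define

$$Y_t=\sum_{\theta\in\mathcal C_t}\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\theta_*)}\,\exp\Big(\eta\sum_{s=\tau}^{t-1}g_s(\theta)\Big).$$

Since $\eta g_t\le1$, the conditional mean of $Y_{t+1}$ is at most

$$Y_t\,\mathrm E_{w_t}\big[e^{\eta g_t}(1-\mathrm E_{p_t}H_t)\big]\le Y_t(1+2\eta r_t-I_t).$$

So $Y_t\exp\big(\sum_{s=\tau}^{t-1}(I_s-2\eta r_s)\big)$ is a supermartingale. It stays below $e^\ell Y_\tau$ except with probability $e^{-\ell}$.

On the event of Lemma 6, $Y_\tau\le|\Theta|e^{\ell/2}\le e^{2\ell}$, and $Y_t$ includes the term of $\theta_*$. With sums taken over the epoch, we obtain

$$\eta\sum_sg_s(\theta_*)+\sum_sI_s\le3\ell+2\eta\sum_sr_s\le7\ell.$$

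This proves the first bound. If the last epoch has $\eta=2^{-K}$, then $\sum_tg_t(\theta_*)\le14\ell\,2^K$. When $K\ge2$, the preceding epoch gives $\ell\,2^{K-1}\le\sum_tr_t$. Since $g_t(\theta_*)$ is the conditional mean of the loss, Freedman's inequality finishes the proof. □

**Lemma 10.** *Let $N\ge1$, $h\ge C_0N^{-2/(d-1)}$ and $\gamma>0$. Suppose that every $\theta\in G\subseteq\mathcal C_t$ satisfies*

$$D_\theta(x_{t,\theta})\ge\gamma,\qquad hW\|x_{t,\theta}\|_{S_t^{-1}}\le\gamma/2.$$

*Then independent draws $\theta,\theta'$ from any distribution on $G$ satisfy $D_\theta(x_{t,\theta'})\ge\gamma/2$ with probability at least $1/(2N)$.*

*Proof.* Let $\theta$ and $\theta'$ conflict if this inequality holds in either order. Distinct members of a conflict-free set satisfy $x_{t,\theta}^\top(\theta-\theta')\ge\gamma/2$. Normalize as in Lemma 8, with $S=S_t$. By Lemma 3(c), the set has at most $N$ members. Lemma 4 and symmetry give the claim. □

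**Proof of Theorem 2.** Work on the event of Lemma 9, and use Eq. (5) with $k=d$. Put

$$\tilde c_t(x)=c_t(x)+|f(x)-\mathrm E_{p_t}f|.$$

We claim that

$$r_t\le\frac1T+32\ell\,\mathrm E_{p_t}\tilde c_t+4096\,\ell^2\,\frac Na\,I_t.\tag{8}$$

Drop the index $t$ and assume $r>1/T$. Eq. (3) gives $\nu(g<r/2)\le1/2$. Since $g\le2$, there is $\Delta\ge r/2$ such that $G=\{\theta:\Delta\le g(\theta)<2\Delta\}$ has $\nu(G)\ge1/\ell$. On $G$, Eq. (3) also gives $w\ge r\nu/(2\Delta)$.

If $\mathrm E_p\tilde c\ge\Delta/(16\ell)$, then Eq. (8) holds. Otherwise, by Markov's inequality, the $\theta\in G$ with $\tilde c(x_\theta)\le\Delta/8$ have $\nu$-mass at least $1/(2\ell)$. Each of them satisfies

$$\Delta\le g(\theta)=D_\theta(x_\theta)-\mathrm E_pD_\theta+f(x_\theta)-\mathrm E_pf\le D_\theta(x_\theta)+\mathrm E_p|D_\theta|+\Delta/8.$$

One of the following cases therefore holds on a subset $G'$ of them with $\nu(G')\ge1/(4\ell)$.

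*Case 1: $\mathrm E_p|D_\theta|\ge3\Delta/8$.* Since $a\mathrm E_p\sigma^2\le\Delta/16$, Eq. (4) gives $\mathrm E_pH(\theta,\cdot)\ge a\Delta/32$. Hence

$$I\ge\frac r{2\Delta}\cdot\frac1{4\ell}\cdot\frac{a\Delta}{32}.$$

*Case 2: $D_\theta(x_\theta)\ge\Delta/2$.* Apply Lemma 10 with $\gamma=\Delta/2$ to $\nu$ conditioned on $G'$. For $\theta'\in G'$, we have $a\sigma^2(x_{\theta'})\le\Delta/8$. By Eq. (4), $D_\theta(x_{\theta'})\ge\Delta/4$ then implies $H(\theta,x_{\theta'})\ge a\Delta/64$. Hence

$$I\ge\frac r{2\Delta}\cdot\frac1{(4\ell)^2}\cdot\frac1{2N}\cdot\frac{a\Delta}{64}.$$

Both cases give Eq. (8).

Sum Eq. (8) over $t$, and recall that $N/a=F_d(U)$. Eq. (6), Lemma 8(b) and Lemma 9 show that the total loss is $\lesssim F_d(U)$. Since $F_k(CV+C\ell)\lesssim F_k(V)$, Lemma 6 turns this bound into $F_d(Q(\theta_*))$. Lemma 5 completes the proof. □

## E Proof of Corollary 1

Suppose that the three inequalities hold. Then

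$$(\rho\sqrt V)^{\frac d{d+2}}\le(\rho^\alpha\sqrt V)^{\frac d{d+2}}(\rho^\beta)^{\frac2{d+2}}\le\rho^\alpha\sqrt V+\rho^\beta.$$

Together with $\sqrt{V+1}\le\sqrt V+1$, this gives $F_d(V)\le2(\rho^\alpha\sqrt V+\rho^\beta)$. Apply Theorem 2 with $\delta=1/(2T)$.

Conversely, let $(\alpha,\beta)$ be attainable. Take $V$ to be zero or a fixed power of $\rho$, take $T$ to be a sufficiently large power of $\rho$, and let $\rho\to\infty$. Alternative (a) of Theorem 1 is then impossible. So $F_d(V)$ is at most $\rho^\alpha\sqrt V+\rho^\beta$ times a power of $\log\rho$.

The choice $V=0$ gives $\beta\ge d/(d+2)$. A large power of $\rho$ gives $\alpha\ge d/(d+4)$. If $\beta>\alpha$, the choice $V=\rho^{2(\beta-\alpha)}$ gives $(1+\beta-\alpha)d/(d+2)\le\beta$, which is the third inequality. If $\beta\le\alpha$, the third inequality follows from the second. □

## F Proof of Theorem 3

Run Algorithm 2 and work on the event of Lemma 6. Let $B_t^j=\max_{x\in\mathcal P_t}b_t^j(x)$, with value zero if $\mathcal P_t$ is empty. A maximizer is played with probability at least $1/m$. Lemma 8(a) therefore gives

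$$\sum_tB_t^j\le m\sum_t\mathrm E_{p_t}b_t^j\lesssim F_{d+1}(U^j).$$

Take $z\in\mathcal A_t^{\theta_*}\subseteq\mathcal P_t$. Put $v=f_{\theta_*}(z)-f_{\theta_*}(x_t)$ and $e^j=2B_t^j+4\varepsilon$. By the choice of $z$, we have $v+e\in\mathcal K$. Since $x_t\in\mathcal A_t^\theta$ for some $\theta\in\mathcal C_t$, we also have $-v+e\in\mathcal K$. Thus

$$|v^1|\le e^1,\qquad|v^i|\le e^i+\lambda\max_{j<i}\big(|v^j|+e^j\big).$$

By induction, $|v^i|+e^i\le2\Lambda_i\max_{j\le i}e^j$. Summing over $t$ gives

$$\sum_t\mathrm{loss}_t^i(\theta_*)\lesssim\Lambda_iF_{d+1}\Big(\max_{j\le i}U^j\Big).$$

Lemmas 6 and 5 now give the first claim.

If the last coordinates are known, take $\Theta$ to be a product of $\varepsilon$-nets of the corresponding slices of the ball. The points $u_s$ in the proof of Lemma 8(a) then lie in a subspace of dimension $d-1$. Projecting each $n_s$ onto it and renormalizing does not decrease the margins. Lemma 3(a) applies in that subspace with $k=d$, which gives the second claim. □

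## G Proof of Theorem 4

Run Algorithm 1 with $\nu_t=w_t$ in place of Eq. (3), and work on the event of Lemma 9. Put $N=\rho^{2(d-1)/(d+3)}$ and $h=C_0N^{-2/(d-1)}$. Since $\sigma_t^2\le4$, we have $hW\lesssim\sqrt{NT}$. Eq. (4) also gives $|D_\theta(x)|\le12\sqrt{H_t(\theta,x)}$.

Because $p_t$ is now the law of $x_{t,\theta}$ under $w_t$,

$$r_t=\mathrm E_{w_t}D_\theta(x_{t,\theta})-\mathrm E_{w_t}\mathrm E_{p_t}D_\theta\le\mathrm E_{w_t}D_\theta(x_{t,\theta})+12\sqrt{I_t}.$$

For $\gamma\in\{1/T,2/T,4/T,\dots\}$ with $\gamma\le2$, let $G_\gamma$ consist of the $\theta\in\mathcal C_t$ satisfying

$$\gamma\le D_\theta(x_{t,\theta})<2\gamma,\qquad hW\|x_{t,\theta}\|_{S_t^{-1}}\le\gamma/2.$$

Lemma 10 gives $I_t\ge w_t(G_\gamma)^2(\gamma/24)^2/(2N)$. A parameter in none of these sets has $D_\theta(x_{t,\theta})\le1/T+4hW\|x_{t,\theta}\|_{S_t^{-1}}$. Therefore

$$r_t\le\frac1T+4hW\,\mathrm E_{p_t}\|x\|_{S_t^{-1}}+C\ell\sqrt{NI_t}.$$

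Lemmas 7 and 9, together with Cauchy–Schwarz, show that the total loss is $\lesssim\sqrt{NT}$. Lemma 5 completes the proof. □
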